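\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem*{restated}{Theorem~\ref{thm:main}}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}

\title{A Short Consistency Proof for the Ensemble\\ Conditional Independence Test}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Ensemble Conditional Independence Test (E-CIT) of Guan and Kuang runs a base
test on $K$ disjoint subsets of the data and merges the p-values through the
quantile function of a stable distribution. Its main guarantee is that the power
tends to one as $K$ grows. The existing proof bounds the stable quantile function
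by a tangent line, and so depends on the unimodality of stable laws. We give a
shorter proof that needs neither the tangent line nor unimodality. When the
stability parameter $\alpha$ exceeds one, consistency follows from the sign of a
single integral. When $\alpha=1$, it follows from Jensen's inequality for the
arctangent. The argument also gives more: the ensemble p-value converges almost
surely, and for $\alpha>1$ the mean subtest p-value only has to be below $1/2$,
whatever the significance level.
\end{abstract}

\section{Introduction}\label{sec:intro}

Conditional independence tests (CITs) are the basic operation of constraint-based
causal discovery \citep{spirtes}. Each one decides between
\begin{equation*}
H_0: X \perp\!\!\!\perp Y \mid Z
\quad\text{and}\quad
H_1: X \not\!\perp\!\!\!\perp Y \mid Z,
\end{equation*}
often at a cost that grows quickly with the sample size. \citet{ecit} reduce this
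cost with E-CIT, which tests $K$ subsets of fixed size and aggregates the results.
Since the subtests do not improve as data accumulate, any gain in power has to come
from the aggregation. Their main result, Theorem~2 of that paper, gives conditions
on the subtest p-values under which the power tends to one.

Their proof compares the mean $\mu$ of a transformed p-value with the rejection
threshold through a chain of three inequalities. The last link replaces the
threshold by its value at $K=1$, and this creates most of the work. For $\alpha>1$
the true threshold tends to zero, so it is enough to know that $\mu<0$. Only for
$\alpha=1$ is a quantitative bound needed, and there the distribution function is
an arctangent.

Our contributions are the following:
\begin{itemize}[topsep=0pt]
\item We prove the consistency theorem in a few lines from the law of large numbers
and Jensen's inequality. No result of \citet{ecit} is assumed, and no shape property
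of stable densities other than symmetry is used for $\alpha>1$.
\item The same proof gives the almost sure limit of the ensemble p-value, and it
weakens the condition on the mean subtest p-value for every $\alpha>1$.
\item We show by examples that the two cases of the proof behave differently, and
that the bound on the mean is sharp in each.
\end{itemize}

\section{Related Work}\label{sec:related}

\subsection{Conditional Independence Testing}

We refer to \citet{survey} for an overview of CITs in causal discovery.
\citet{kcit} introduce a widely used kernel test, and \citet{rcit} accelerate it with
random Fourier features. E-CIT \citep{ecit} instead treats the base test as a black
box, so its consistency is a statement about i.i.d.\ p-values alone. The proof in
Appendix~B of that paper is the only earlier proof that we know of. We keep two of
its ideas: the use of the law of large numbers, and the folding of an integral over
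$(0,1)$ onto $(0,\frac12)$.

\subsection{Combination Test}

Summing transformed p-values goes back at least to \citet{stouffer}, who use normal
quantiles, and to \citet{liptak}, who treats general monotone transforms.
\citet{liuxie} use Cauchy quantiles. \citet{lingrho} extend this to stable laws, with
the normalization that appears in Eq.~\eqref{eq:pe} below, and prove consistency
under sparse Gaussian alternatives.

Our step for $\alpha=1$ is an inequality for a function that is convex on one side
of a center of symmetry and concave on the other. Inequalities for such functions
are studied by \citet{czinder}, in Hermite--Hadamard form, and by \citet{hussain},
in Jensen form. We do not use their results, and we make no claim that an inequality
of this kind is new.

\section{Method}\label{sec:method}

\subsection{The Ensemble Test}

For $\alpha\in(0,2]$ and $\gamma>0$, let $\mathbf{S}(\alpha,0,\gamma,0)$ be the law
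with characteristic function $t\mapsto\exp(-|\gamma t|^\alpha)$. This is the stable
law with skewness and location parameters $\beta=\delta=0$, as required in the
consistency theorem of \citet{ecit}. We write $F$ for its distribution function and
use only the following textbook facts.

\begin{proposition}[{\citealp[Chapter~1]{nolan}}]\label{prop:stable}
$F$ is a continuous increasing bijection from $\mathbb{R}$ onto $(0,1)$, and
$F(-x)=1-F(x)$. If $\alpha=1$, then $F(x)=\frac12+\frac1\pi\arctan(x/\gamma)$.
\end{proposition}

Hence $Q=F^{-1}$ satisfies $Q(1-u)=-Q(u)$, vanishes at $\frac12$, and is negative on
$(0,\frac12)$.

\begin{definition}[Ensemble Test; \citealp{ecit}]\label{def:test}
Let $p_1,p_2,\dots$ be i.i.d.\ subtest p-values. The statistic and the p-value of
the ensemble of $K$ subtests are
\begin{equation*}
T_e=\frac1K\sum_{k=1}^K Q(p_k),\qquad p_e=F_{S'}(T_e),
\end{equation*}
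where $F_{S'}$ is the distribution function of
$\mathbf{S}(\alpha,0,K^{1/\alpha-1}\gamma,0)$. At level $\alpha_e\in(0,1)$ the power
is $\pi_e=P(p_e\le\alpha_e)$.
\end{definition}

Since $F_{S'}$ differs from $F$ only in scale,
\begin{equation}\label{eq:pe}
p_e=F\bigl(K^{1-1/\alpha}\,T_e\bigr).
\end{equation}
If the $p_k$ are uniform, then $K^{1-1/\alpha}T_e=K^{-1/\alpha}\sum_k Q(p_k)$ has
characteristic function $\exp(-|\gamma t|^\alpha)$. Thus $p_e$ is uniform and the
test is valid. We now turn to the alternative hypothesis.

\subsection{Consistency via the Limit of the Ensemble p-value}

The following theorem describes $p_e$ itself as $K\to\infty$. Its complete proof is
in Appendix~\ref{sec:proof}.

\begin{theorem}\label{thm:main}
Let $\alpha\ge1$, and let the $p_k$ be i.i.d.\ on $[0,1]$ with density $f_1$ and
mean $m$. Assume that $Q(p_1)$ is integrable and that
\begin{enumerate}[topsep=0pt]
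\item $m<\frac12$,
\item $f_1(u)\ge f_1(1-u)$ for $u\in[0,\frac12]$.
\end{enumerate}
Then $p_e$ converges almost surely to a constant $L<m$, and $L=0$ if $\alpha>1$.
In particular, $\lim_{K\to\infty}\pi_e=1$ at every level $\alpha_e\ge m$, and at
every level if $\alpha>1$.
\end{theorem}

The original result is the special case $m\le\alpha_e<\frac12$.

\begin{corollary}[{\citealp[Theorem~2]{ecit}}]\label{cor:gk}
Fix a level $\alpha_e<\frac12$, and assume that $Q(p_1)$ is integrable. If
$\E[p_1]\le\alpha_e$, $f_1(u)\ge f_1(1-u)$ for $u\in[0,\frac12]$, $\alpha\ge1$ and
$\beta=\delta=0$, then $\lim_{K\to\infty}\pi_e=1$.
\end{corollary}

\begin{remark}
The original statement places no bound on the level, although its proof uses
$\alpha_e\le\frac12$. Theorem~\ref{thm:main} also covers all levels
$\alpha_e\ge\frac12$ provided that $m<\frac12$. Under Condition~2 the only other
possibility is $m=\frac12$, and then the conclusion fails at $\alpha_e=\frac12$ and
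can fail above it (Section~\ref{sec:level}). Theorem~\ref{thm:main} therefore
contains every case with $\alpha_e\le\frac12$ in which the original statement is true.
\end{remark}

\begin{remark}
With $\mu=\E[Q(p_1)]$, the original proof establishes
\begin{equation*}
\mu<Q(m)\le Q(\alpha_e)\le F_{S'}^{-1}(\alpha_e).
\end{equation*}
For the first inequality it folds the integral, bounds $Q$ by its tangent at $m$,
unfolds the integral, and compares the tangent with its own reflection. The tangent
bound requires $Q$ to be concave on $(0,\frac12]$. This is the unimodality of
symmetric stable laws, a separate theorem \citep{wintner}, which is needed because
these densities have no elementary formula in general.

For $\alpha>1$ our proof uses none of the three inequalities. For $\alpha=1$ it uses
the first, in the form $F(\mu)<m$. We obtain it by placing the mass lost in folding
at the point $\frac12$. The folded density then becomes a probability law, and the
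ordinary Jensen inequality applies.
\end{remark}

\section{Examples}\label{sec:examples}

We check that the two cases of the proof reflect a real difference
(Section~\ref{sec:cauchy}), and that Condition~1 cannot be removed
(Section~\ref{sec:level}). The proof does not depend on these examples.

\subsection{The Cauchy Case as a Boundary}\label{sec:cauchy}

Let $p_1$ be uniform on $(\alpha_e,\alpha_e+\varepsilon)$, where
$\alpha_e+\varepsilon<\frac12$. The hypotheses of Theorem~\ref{thm:main} hold with
$m=\alpha_e+\varepsilon/2$. For $\alpha>1$ the power tends to one, although no
subtest ever rejects. For $\alpha=1$, every $Q(p_k)$ exceeds $Q(\alpha_e)$, so
$p_e=F(T_e)>\alpha_e$ and the power is zero for all $K$. The requirement
$m\le\alpha_e$ is thus sharp at $\alpha=1$ and unnecessary for $\alpha>1$.

For $\alpha<1$ and any integrable $Q(p_1)$, Eq.~\eqref{eq:pe} and the law of large
numbers give $p_e\to F(0)=\frac12$ almost surely. The power then tends to zero at
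every level below $\frac12$.

\subsection{Subtests with Mean One Half}\label{sec:level}

Under Condition~2, the second identity in Eq.~\eqref{eq:fold} shows that
$m\le\frac12$, with equality only if $f_1(u)=f_1(1-u)$ almost everywhere. In that
event $T_e$ is symmetric and has no atoms, so $P(p_e\le\frac12)=\frac12$ for all $K$.
The power therefore does not tend to one at any level $\alpha_e\le\frac12$. Higher
levels need not help: if the $p_k$ are uniform and $\alpha>1$, then $Q(p_1)$ is
integrable and Condition~2 holds, yet $\pi_e=\alpha_e$ for all $K$.

\section{Discussion}\label{sec:discussion}

The consistency of E-CIT comes from the factor $K^{1-1/\alpha}$ in
Eq.~\eqref{eq:pe}. For $\alpha>1$ this factor magnifies any negative mean, and
convexity matters only at the Cauchy endpoint.

\textit{Applicability and Scope.}
The values $\alpha\in\{1.75,2\}$ recommended by \citet{ecit} both fall in the easier
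case. Given integrability and Condition~2, the ensemble with $\alpha>1$ is consistent
at a level $\alpha_e\le\frac12$ if and only if $m<\frac12$.

\textit{Limitations and Future Directions.}
Like the original theorem, ours assumes i.i.d.\ subtests and an integrable transformed
p-value, and it gives no rate in $K$. We do not revisit the admissibility and
unbiasedness of the test, which \citet{ecit} derive from \citet{liptak} and which play
no part in consistency.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

\begin{restated}
Let $\alpha\ge1$, and let the $p_k$ be i.i.d.\ on $[0,1]$ with density $f_1$ and
mean $m$. Assume that $Q(p_1)$ is integrable and that
\begin{enumerate}[topsep=0pt]
\item $m<\frac12$,
\item $f_1(u)\ge f_1(1-u)$ for $u\in[0,\frac12]$.
\end{enumerate}
Then $p_e$ converges almost surely to a constant $L<m$, and $L=0$ if $\alpha>1$.
In particular, $\lim_{K\to\infty}\pi_e=1$ at every level $\alpha_e\ge m$, and at
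every level if $\alpha>1$.
\end{restated}

\begin{proof}
Put $\mu=\E[Q(p_1)]$ and $g(u)=f_1(u)-f_1(1-u)\ge0$ for $u\in(0,\frac12)$. Both $Q(u)$
and $u-\frac12$ change sign under $u\mapsto1-u$, so
\begin{equation}\label{eq:fold}
\mu=\int_0^{1/2}Q(u)\,g(u)\,du,
\qquad
m-\tfrac12=\int_0^{1/2}\bigl(u-\tfrac12\bigr)\,g(u)\,du .
\end{equation}
Since $m<\frac12$, the second identity shows that $g>0$ on a set of positive measure.
The first then gives $\mu<0$. By the strong law of large numbers, $T_e\to\mu$ almost
surely.

\medskip\noindent\textbf{\textit{Case $\alpha>1$:}}
Here $K^{1-1/\alpha}T_e\to-\infty$, so $p_e\to0<m$ by Eq.~\eqref{eq:pe}.

\medskip\noindent\textbf{\textit{Case $\alpha=1$:}}
Here $p_e=F(T_e)\to F(\mu)$. As $0\le g\le f_1$, there is a random variable $U$ with
density $g$ on $(0,\frac12)$ and all its remaining mass at $\frac12$. Both $Q(u)$ and
$u-\frac12$ vanish at $\frac12$, so Eq.~\eqref{eq:fold} says that $\E[Q(U)]=\mu$ and
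$\E[U]=m$. The variable $Q(U)$ is nonconstant because $\int g>0$. It takes values in
$(-\infty,0]$, where $F(x)=\frac12+\frac1\pi\arctan(x/\gamma)$ is strictly convex.
By Jensen's inequality,
\begin{equation*}
F(\mu)=F\bigl(\E[Q(U)]\bigr)<\E\bigl[F(Q(U))\bigr]=\E[U]=m .
\end{equation*}

In both cases $p_e\to L$ almost surely, so $P(p_e\le\alpha_e)\to1$ for every
$\alpha_e>L$.
\end{proof}

\end{document}
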